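# Fairness from a Vanishing Fraction of the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual fairness asks that a classifier be Lipschitz with respect to a similarity metric. We consider $N$ individuals and an *arbitrary* metric, of which the learner sees a random $p$-fraction of the distances. Earlier guarantees in this setting average over large sets of pairs, so they say nothing when each individual has few similar peers. We show that for every fixed $p>0$, a polynomial-time algorithm computes labels that statistically imitate a near-optimal classifier that is fair on *every* pair. Consequently, for any class of $2^{o(N)}$ tests, $o(N^2)$ random distances suffice to find near-optimal predictions that the tests cannot tell from perfectly fair ones. The threshold $2^{o(N)}$ is sharp, and even one test can require $\Omega(N^2/\log N)$ distances. The underlying theorem concerns convex covering programs. It also shows that earthmover distance in any metric can be estimated from $o(N^2)$ random distances.

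## 1 Introduction

In the framework of Dwork *et al.* [9], a metric $d$ records how similar two individuals are for the task at hand. A hypothesis $f:\mathcal X\to[0,1]$ is *$d$-fair* if
$$|f(x)-f(x')|\le d(x,x')\qquad\text{for all }x,x'\in\mathcal X. \tag{1}$$
Among $d$-fair hypotheses, one chooses a hypothesis of least loss. The difficulty is that $N$ individuals give rise to $\binom N2$ distances, each of which may need human judgment.

Kim, Reingold and Rothblum [16] asked what can be guaranteed when the metric is arbitrary and only a random sample of its values is available. A sample cannot enforce (1). They therefore introduced *metric multifairness*, which enforces (1) on average over each member of a collection of large sets of pairs. They also raised the question of how strong a sample-based relaxation can be.

Averaging over large sets of pairs can lose the most basic consequences of (1). Suppose the population consists of two groups $A$ and $A'$ of equal size. Each member of $A$ has one twin in $A'$ at distance $0$, and all other distances are $1$. Every $d$-fair hypothesis gives the two groups the same average prediction. Yet the hypothesis that accepts all of $A$ and rejects all of $A'$ violates (1) on only about a $1/N$ fraction of pairs. Under the uniform distribution on pairs, it is metric multifair for every collection of constant-density comparisons. It is also approximately metric-fair in the sense of Rothblum and Yona [24].

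The same loss can occur whenever similar pairs are rare. Enforcing the sampled constraints does not help, since almost all twins are unseen. Nor can one simply count sampled violations and scale up. A given number of violations may be spread over the whole population or caused by a handful of individuals, and the constraints interact.

In this work, we show that a vanishing fraction of the metric nevertheless determines the statistical behavior of the best hypothesis satisfying *all* of the constraints (1). We compute a noisy label for each individual. Any test fixed in advance has, with overwhelming probability, nearly the same correlation with these labels as with the fair hypothesis. Fitting the labels gives predictions that are indistinguishable from perfectly fair ones.

We also determine the range of this guarantee. In the worst case over classes of tests $\mathcal C$ of a given size, $o(N^2)$ random distances suffice if and only if $\log|\mathcal C|=o(N)$. Our sampling rate tends to zero very slowly, as the reciprocal of an iterated logarithm. We prove that no algorithm can use a rate of $o(1/\log N)$, but we do not close the gap between the two rates.

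## 2 Setting and metric pseudofairness

**Notation.** We work in the post-processing setting of [16]. The set $\mathcal X$ has $N$ elements, and $d:\mathcal X\times\mathcal X\to[0,1]$ is a metric in which distinct points may have distance zero. For $f,g\in\mathbb R^{\mathcal X}$, let $\langle f,g\rangle=\frac1N\sum_xf(x)g(x)$.

Each individual has a known convex, $1$-Lipschitz loss $\ell_x:[0,1]\to\mathbb R$, such as the distance to the output of a previously trained model. Let $L(f)=\frac1N\sum_x\ell_x(f(x))$. We write $\operatorname{tow}_k$ for the $k$-fold iterate of $\exp$, and $\log^{(k)}$ for its inverse.

### 2.1 Metric pseudofairness

A *test* is a function $c:\mathcal X\to[-1,1]$, for example the indicator of a subpopulation.

**Definition (Metric pseudofairness).** Let $\mathcal C$ be a class of tests. A hypothesis $f$ is *$(\mathcal C,d,\tau)$-pseudofair* if there is a $d$-fair hypothesis $f'$, called a *witness*, such that
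$$|\langle c,f-f'\rangle|\le\tau\qquad\text{for all }c\in\mathcal C.$$

One witness serves for all tests, and it satisfies (1) exactly. If $\mathcal C$ contains every test, the definition says that $f$ is within $\tau$ of a $d$-fair hypothesis in average absolute distance. For smaller classes, it retains the parity guarantee that Dwork *et al.* derive from (1). Let $\mathrm{EMD}_d(A,A')$ be the least value of $\mathbf E[d(x,x')]$ over couplings of the uniform distributions on $A$ and $A'$.

**Proposition 1.** *Suppose $f$ is $(\mathcal C,d,\tau)$-pseudofair, and $\mathcal C$ contains the indicators of sets $A,A'$ of size at least $\gamma N$. Then*
$$|\mathbf E_A[f]-\mathbf E_{A'}[f]|\le \mathrm{EMD}_d(A,A')+2\tau/\gamma .$$

Indeed, replacing $f$ by its witness changes each mean by at most $\tau/\gamma$, and we can then average (1) over an optimal coupling. In the example of the twins, the earthmover distance is zero. Metric multifairness on $A\times A'$ would instead bound the gap by the *average* distance, which is nearly one.

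### 2.2 Learning model

**Metric access.** A *rate-$p$ sample* reveals the distance of each unordered pair independently with probability $p$. The learner has no other access to $d$. This is the Poissonized form of drawing $\Theta(pN^2)$ uniformly random pairs. Unlike [16], we assume that revealed distances are exact. Proposition 7 shows that their noise model rules out a vanishing rate.

**Measuring optimality.** Let $\mathrm{OPT}$ be the least loss of any $d$-fair hypothesis. Given $\tau$, let $f^*$ be the unique $d$-fair minimizer of $L(f)+\tau\langle f,f\rangle$. The quadratic term serves to break ties, and $L(f^*)\le\mathrm{OPT}+\tau$. Running times count arithmetic operations and evaluations of the losses and their subgradients.

## 3 Learning a pseudofair hypothesis

Our main result is that a sample of any constant rate yields labels that stand in for $f^*$.

**Theorem 2.** *For every $\tau\in(0,1/2)$ there is $k=\mathrm{poly}(1/\tau)$ with the following property. Let $p\in(0,1]$ and $B=\operatorname{tow}_k(1/p)$. There is an algorithm that, given a rate-$p$ sample of any metric $d$, runs in time $B\cdot\mathrm{poly}(N)$ and outputs labels $Y\in[-B,B]^{\mathcal X}$ such that, for every test $c$,*
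$$\Pr\big[\,|\langle c,Y-f^*\rangle|>\tau\,\big]\le Be^{-N/B}.$$

The algorithm is not told the test, and the test may depend on $d$. Taking $c=\operatorname{sgn}(\mathbf E[Y]-f^*)$ gives
$$\frac1N\sum_x\big|\mathbf E[Y(x)]-f^*(x)\big|\le\tau+2B^2e^{-N/B}.$$
Thus the label of a typical individual is a nearly unbiased estimate of that individual's fair prediction.

We derive Theorem 2 from a statement that does not involve a metric. A *covering program* has $n$ variables indexed by $V=V_0\sqcup V_1$, and requirements $w:V_0\times V_1\to[0,1]$:
$$\min_{z\in[0,1]^V}\ F(z)=\sum_{v\in V}\phi_v(z_v)\qquad\text{subject to}\quad z_u+z_v\ge w(u,v)\quad\text{for all }u\in V_0,\ v\in V_1. \tag{2}$$
The functions $\phi_v$ are known, and $w$ is unknown.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $k=\mathrm{poly}(1/\varepsilon)$ with the following property. Suppose each $\phi_v$ is $1$-Lipschitz and each $\phi_v(t)-\varepsilon t^2$ is convex. Let $z^*$ solve (2), and let $B=\operatorname{tow}_k(1/p)$. Given a rate-$p$ sample of the entries of $w$, Algorithm 1 runs in time $B\cdot\mathrm{poly}(n)$ and outputs $Y\in[-B,B]^V$ such that, for every $c\in[-1,1]^V$,*
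$$\Pr\Big[\,\Big|\sum_v c_v(Y_v-z^*_v)\Big|>\varepsilon n\Big]\le Be^{-n/B}.$$

We will repeatedly use the fact that one rate-$p$ sample yields $m$ independent samples of rate $q=p/m$. To obtain them, keep each revealed entry with probability $(1-(1-q)^m)/p$. Then assign it to a set of samples drawn from $\mathrm{Bernoulli}(q)^m$, conditioned on being nonempty.

*Proof of Theorem 2.* Let $\tilde\ell_x(t)=\ell_x(t)+\tau t^2$. Give each individual two variables $x^0\in V_0$ and $x^1\in V_1$, and set
$$\phi_{x^0}(t)=\frac{\tilde\ell_x(1-t)+2t}4,\qquad \phi_{x^1}(t)=\frac{\tilde\ell_x(t)+2t}4,\qquad w(x^0,y^1)=1-d(x,y).$$
These functions are nondecreasing and meet the conditions of Theorem 3 with $\varepsilon=\tau/4$.

If $f$ is $d$-fair, then $(1-f,f)$ is feasible and has objective value $\frac N2(L(f)+\tau\langle f,f\rangle+1)$. Conversely, given a feasible $z$, use McShane's formula [20] to define $f(x)=\min_y\,(z_{y^1}+d(x,y))$. This hypothesis is $d$-fair by the triangle inequality. It satisfies $1-z_{x^0}\le f(x)\le z_{x^1}$, so $(1-f,f)\le z$. It follows that $z^*=(1-f^*,f^*)$.

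Split the sample of $d$ in two, one part for each ordering of a pair. The diagonal is known, so this gives a rate-$p/2$ sample of $w$. Apply Theorem 3 and output the coordinates in $V_1$. ∎

Theorem 3 also estimates optimal values. Apply it with accuracy $\varepsilon/2$, with $\phi_v(t)=(t+\varepsilon t^2)/2$, and with $c\equiv1$. By linear programming duality, $\sum_vY_v$ is then within $2\varepsilon n$ of the maximum weight of a matching under $w$, with high probability. Taking $w=1-d$ shows that the earthmover distance between two $N$-point sets can be estimated to any constant additive error from $o(N^2)$ random distances.

**The algorithm.** We round the requirements to $J$ levels. For $1\le j\le J$, let $G_j$ be the bipartite graph of pairs with $w(u,v)\ge j/J$. A *constraint* is a triple $(u,v,j)$ with $uv\in G_j$, and it demands $z_u+z_v\ge j/J$. The constraints form a bipartite multigraph $E$.

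The algorithm maintains an explicit set of triples $P_t$, called the *window*. The constraints in the window, $S_t=E\cap P_t$, are mostly unseen, but there are only $O(n)$ of them when $p$ and $\varepsilon$ are fixed. The argument has three parts.

1. Since $S_t$ is sparse, the program restricted to $S_t$ has a near-optimal solution $z^t$ given by a local rule. We never learn $z^t$. However, we can expand the rule as a polynomial in the constraints and estimate it. This gives a procedure $\textsf{Read}$ that returns noisy, nearly unbiased values of any coordinatewise function of $z^t$.

2. Constraints that $z^t$ violates significantly appear as edges of $G_j$ inside one of the sets
$$I_{ij}=\{u\in V_0:z^t_u\le i/J\}\cup\{v\in V_1:z^t_v\le(j-1-i)/J\},\qquad 0\le i<j\le J.$$
We look for such edges by averaging noisy values over large neighborhoods. If many vertices of $I_{ij}$ have large neighborhoods that avoid $I_{ij}$, we can detect and discard those neighborhoods. Once the relevant part of $G_j$ is sparse, we add all of it to the window.

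3. Adding many disjoint violated constraints raises the optimum, by strong convexity. This can happen only a bounded number of times.

For a graph $Q$ of maximum degree at most $K_t$, let $M_Q$ be its adjacency matrix divided by $K_t$. Appendix A specifies $K_t$ and $\textsf{Read}$ and proves Theorem 3.

> **Algorithm 1: Covering from a sample**
>
> Let $J=\lceil48/\varepsilon^3\rceil$, $\ \beta=J^{-3}$, $\ \beta'=\beta^4/10^4$, $\ \eta=\varepsilon\beta'/(8J^2)$, $\ R=\lfloor1/\eta\rfloor+1$, and $P_0=\emptyset$.
>
> For $t=0,\dots,R-1$, initialize $P_{t+1}\gets P_t$. For each $0\le i<j\le J$, set $W\gets V$ and repeat the following $9/\beta$ times.
>
> 1. Take a fresh sample $\Gamma$ of $G_j$. Let $Q$ be a maximal subgraph of $\Gamma[W]$ with degrees at most $K_t$. Let $Z$ be its set of vertices of degree exactly $K_t$.
> 2. Add $(u,v,j)$ to $P_{t+1}$ whenever $uv\in Q$ or $u,v\in W\setminus Z$.
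> 3. Let $Y\gets\textsf{Read}(\mathbf 1_{I_{ij}})$ and $Z'\gets\{v\in Z:(M_QY)_v\le\beta^3/576\}$.
> 4. Delete from $W$ every $u$ with $(M_Q\mathbf 1_{Z'})_u\ge\beta/8$.
>
> Output $\textsf{Read}(z^R)$.

### 3.1 Post-processing for metric pseudofairness

The labels may lie outside $[0,1]$, so they are not yet predictions. Given a class of tests, a convex program turns them into predictions.

**Theorem 4.** *Let $\tau,p,k,B$ be as in Theorem 2, and suppose $\log|\mathcal C|\le N/(2B)$. From a rate-$p$ sample, with probability at least $1-Be^{-N/(2B)}$, one can find a hypothesis $f$ that is $(\mathcal C,d,2\tau)$-pseudofair with witness $f^*$ and has $L(f)\le\mathrm{OPT}+\tau$.*

*In particular, fix $\tau$, and suppose $|\mathcal C|\ge2$ and $b=N/\log|\mathcal C|\to\infty$. Then the rate $p=1/\log^{(k+1)}b=o(1)$ suffices, with success probability $1-o(1)$.*

*Proof.* Minimize $L(f)$ over $f\in[0,1]^{\mathcal X}$ subject to $|\langle c,f-Y\rangle|\le\tau$ for all $c\in\mathcal C$. By Theorem 2 and a union bound, $f^*$ is feasible with the stated probability, and both conclusions follow. The stated choice of $p$ gives $B=\log b$. ∎

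For example, if individuals have $\mathrm{poly}(N)$ boolean features, $\mathcal C$ may contain all circuits of size $o(N/\log N)$. One may also add the multifairness constraints of [16] to this program, since $f^*$ satisfies them. Both notions can therefore be imposed together with the same bound on the loss.

## 4 Reducing search to agnostic learning

The program above has $2|\mathcal C|$ constraints. Following [16], we can replace the search over them by calls to a learner. An *agnostic learner* for $\mathcal C$ with hypothesis class $\mathcal H\subseteq[-1,1]^{\mathcal X}$ and accuracy $\alpha$ takes $g\in[-1,1]^{\mathcal X}$. It returns $h\in\mathcal H$ with $\langle g,h\rangle\ge\max_{c\in\mathcal C}\langle g,c\rangle-\alpha$.

**Theorem 5.** *Suppose $\log|\mathcal C\cup\mathcal H|\le N/(2B)$. From a rate-$p$ sample, with probability at least $1-Be^{-N/(2B)}$, one can find a $(\mathcal C,d,4\tau)$-pseudofair hypothesis with loss at most $\mathrm{OPT}+2\tau$. The algorithm takes time $B\cdot\mathrm{poly}(N)$ and makes $O(1/\tau^2)$ calls to an agnostic learner of accuracy $\tau/(2B)$.*

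*Proof.* With the stated probability, $|\langle c,Y-f^*\rangle|\le\tau$ for all $c\in\mathcal C\cup\mathcal H$. Start from $f=0$. In each step, call the learner on $\sigma(f-Y)/(2B)$ for both signs $\sigma$.

If some answer $h$ has $\langle\sigma h,f-Y\rangle>2\tau$, set $g=\sigma h$. Otherwise, record $f$ and let $g(x)$ be a subgradient of $\ell_x$ at $f(x)$, chosen in $[-1,1]$. In either case, replace $f$ by $f-\tau g$ clipped to $[0,1]$.

Every recorded $f$ has $|\langle c,f-Y\rangle|\le3\tau$ for all $c\in\mathcal C$. It is therefore $(\mathcal C,d,4\tau)$-pseudofair.

Unless a step records a hypothesis with $L(f)\le L(f^*)+\tau$, we have $\langle g,f-f^*\rangle>\tau$. The step then decreases $\langle f-f^*,f-f^*\rangle$ by at least $2\tau^2-\tau^2$. This quantity starts at no more than $1$. So we run $\lfloor1/\tau^2\rfloor+1$ steps and output the recorded hypothesis of least loss. ∎

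## 5 Hardness of learning pseudofair hypotheses

We give two lower bounds. Both are unconditional, use linear losses, and allow any witness. The proofs are in Appendix B.

**Lower bounding the sample complexity.** Let $\tau_0=1/500$. Say that an algorithm *succeeds* on $(\mathcal C,L)$ if, for every metric $d$, with probability at least $2/3$ it outputs a $(\mathcal C,d,\tau_0)$-pseudofair hypothesis of loss at most $\mathrm{OPT}+\tau_0$.

**Theorem 6.** *For every sufficiently large even $b$ and every multiple $N$ of $b$, there are a class $\mathcal C$ of $2^{N/b}$ tests and a loss $L$ such that any algorithm that succeeds on $(\mathcal C,L)$ needs rate $p=\Omega(1/\log b)$.*

With $b$ constant, a class of size $2^{\Omega(N)}$ requires $\Omega(N^2)$ distances. So the condition $\log|\mathcal C|=o(N)$ in Theorem 4 is sharp. With $b=N$, a single nonzero test requires $\Omega(N^2/\log N)$ distances.

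**Hardness from noise.** The model of [16] permits any bounded, unbiased noise in the revealed distances. Such noise can hide a sparse set of similar pairs.

**Proposition 7.** *Suppose each revealed distance is replaced by an independent Bernoulli variable with that mean. For every even $N$, there are a single test and a loss on which no algorithm succeeds with rate $p\le1/4$.*

## 6 Related works and discussion

Our problem comes from Kim, Reingold and Rothblum [16], as does the switching method of Section 4. They need far fewer samples than we do, and they tolerate noise. Their guarantee, like that of Rothblum and Yona [24], is insensitive to a vanishing fraction of pairs.

Ilvento [13] constructs submetrics from distances to representatives. These give fairness on all pairs, and how much distance they preserve depends on the geometry of the metric. Gillen *et al.* [11] assume a Mahalanobis metric. We compete with the best fair hypothesis under any metric. Our form of indistinguishability is the multiaccuracy condition of [12], applied with a fair hypothesis in place of the true outcomes; see also [10].

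The closest technical results concern sublinear algorithms. Bhattacharya, Kiss and Saranurak [3] estimate matching size within $\varepsilon n$ from $n^{2-\Omega_\varepsilon(1)}$ *adaptive* queries. Beretta and Rubinstein [2] extend this to earthmover distance. We borrow from [3] the strategy of repeatedly finding a large matching inside an implicitly defined vertex set. Their algorithm can query membership in that set, whereas ours sees only noisy estimates.

For random edge samples, Kapralov *et al.* [14] obtain a constant-factor estimate of matching size from $m$ samples of an $m$-edge graph. They also prove that $m^{1-o(1)}$ samples are needed. Assadi *et al.* [1] approximate matchings in $o(n^2)$ space while reading the whole graph. We know of no published result that estimates the solution of (2), for arbitrary requirements, from a vanishing random fraction of them.

Several other ideas have precedents. Adding violated constraints in rounds goes back to Clarkson [8]. Discarding neighborhoods is modeled on the container method [17]. Local algorithms for covering programs appear in [18], and local statistics of bounded-degree graphs are recovered from randomly ordered edges in [22]. Lemma 9 is a form of estimating the unseen [25, 26], and its use of a Möbius transformation is related to [21]. Theorem 6 adapts moment-matching lower bounds [26], through the duality between approximate degree and bounded indistinguishability [4].

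Our results are about what is possible in principle, and the constants are far from practical. Pseudofairness also does not protect each individual, and our predictions cover only the given population. The main open question is whether the optimal rate is a power of $1/\log N$, or whether iterated logarithms are necessary.

## A Analysis of Algorithm 1

**Overview of analysis.** We define the local solution in A.1 and implement $\textsf{Read}$ in A.2. We analyze the inner loop in A.3 and prove Theorem 3 in A.4. Norms and dot products in this appendix are unnormalized.

We write $\nu(G)$ for the matching number of $G$. For bipartite graphs it equals the size of a minimum vertex cover [15]. We also use two inequalities for a function $H$ of $m$ independent variables.

- *Bounded differences* [19]. If changing one variable changes $H$ by at most $\Lambda$, then $\Pr[|H-\mathbf EH|>a]\le2\exp(-2a^2/(m\Lambda^2))$.
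- *Efron–Stein* [5]. If $H^{(i)}$ is obtained by resampling variable $i$, then $\operatorname{Var}H\le\frac12\sum_i\mathbf E(H-H^{(i)})^2$.

The algorithm uses $\mathrm{poly}(1/\varepsilon)$ fresh samples of $E$. We build each one from $J$ independent samples of $w$, one for each level. Each fresh sample therefore contains every constraint independently, with a common probability $q=p/\mathrm{poly}(1/\varepsilon)\le1/2$.

For $S\subseteq E$, let $\Phi(S)$ be the minimum of $F$ over the vectors in $[0,1]^V$ that satisfy $S$. Then $\Phi$ is nondecreasing in $S$, and its values lie in an interval of length $n$. If $z$ and $z'$ both satisfy $S$, so does their midpoint. Strong convexity then gives
$$F(z)+F(z')-2\Phi(S)\ge\frac\varepsilon2\|z-z'\|_2^2. \tag{3}$$

### A.1 A local solution

Throughout A.1 and A.2, fix $\Delta\ge1$ and a set $S$ of at most $\Delta n$ constraints. Degrees count parallel edges. Put
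$$D=\lceil4\Delta/\eta\rceil,\qquad r=\lceil4(D+1)^2/\eta^2\rceil.$$

For any set of constraints $T$ of maximum degree at most $D$, define a vector $g(\cdot,T)\in[0,1]^V$ in two steps. First, run projected subgradient descent on
$$\Psi(z)=F(z)+\sum_{(u,v,j)\in T}(j/J-z_u-z_v)_+$$
over $[0,1]^V$, and average the first $r$ iterates. Start at $0$, use step size $1/((D+1)\sqrt r)$, and choose the subgradient of each summand by a fixed rule, with entries in $[-1,1]$. Second, raise each coordinate $u\in V_0$ by the largest violation among the constraints at $u$.

The result lies in $[0,1]^V$ and satisfies $T$. Each update at a vertex uses only its incident constraints and the current values at it and its neighbors. Hence $g(v,T)$ depends only on those edges of $T$ that lie on walks of length at most $r$ from $v$.

Let $U=\{v:\deg_S(v)\le D\}$. Define $z(S)_v=g(v,S[U])$ for $v\in U$, and $z(S)_v=1$ otherwise.

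**Lemma 8.** *The vector $z(S)$ satisfies $S$, and $F(z(S))\le\Phi(S)+\eta n$.*

*Proof.* Feasibility is immediate. Take $T=S[U]$. The cube has diameter $\sqrt n$, and the subgradients of $\Psi$ have norm at most $(D+1)\sqrt n$. After $r$ iterates, the error of projected subgradient descent is at most the product of these two bounds divided by $\sqrt r$ [6, Theorem 3.2]. This is at most $\eta n/2$.

We have $\min\Psi\le\Phi(T)\le\Phi(S)$. The second step increases $F$ by no more than the penalty term of $\Psi$. So $F(g(\cdot,T))\le\Phi(S)+\eta n/2$. Finally, $|V\setminus U|\le2\Delta n/D\le\eta n/2$, and resetting a coordinate costs at most $1$. ∎

### A.2 Answering read queries

A sample does not reveal which vertices belong to $U$. We need an estimator of membership whose error decays rapidly with the degree, because a vertex of large degree lies in many small subgraphs.

**Lemma 9.** *For every integer $s\ge1$ and every $\delta\in(0,1)$, there are a function $\psi:\mathbb N\to\mathbb R$ and a number $1\le C\le\exp(\mathrm{poly}(D,s,1/q,1/\delta))$ such that $|\psi|\le C$ and, for all $j\ge0$,*
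$$\big|\mathbf E\,\psi(\mathrm{Bin}(j,q))-\mathbf 1[j\le D]\big|\le\delta(1+j)^{-s},\qquad \mathbf E\,|\psi(\mathrm{Bin}(j,q))|\le C(1+j)^{-s-1}.$$

*Proof.* Let $\alpha=\sqrt{1-q}$, so that $1-\alpha\ge q/2$. Consider the functions
$$\zeta(\xi)=\frac{-\alpha\xi}{1-\alpha\xi},\qquad \rho(\xi)=\frac{\alpha-\xi}{1-\alpha\xi},$$
which are analytic on the closed unit disc. They satisfy $1-q+q\zeta=\alpha\rho$. On the unit circle, $|\rho|=1$ and $|\zeta|\le2/q$.

For an integer $m$ to be chosen, let $\mathcal T(H)$ be the degree-$m$ Taylor polynomial of $H$ at $0$, evaluated at $\alpha$. Define $\psi_0(t)=\mathcal T(\zeta^t)$. Since $\zeta(0)=0$, we have $\psi_0(t)=0$ for $t>m$. Cauchy's estimates give $|\psi_0|\le(2/q)^{m+1}$.

By linearity, $\mathbf E\,\psi_0(\mathrm{Bin}(j,q))=\alpha^j\,\mathcal T(\rho^j)$. The Taylor coefficients of $\rho^j$ have magnitude at most $1$, and $\rho(\alpha)^j=\mathbf 1[j=0]$. Hence
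$$\big|\mathbf E\,\psi_0(\mathrm{Bin}(j,q))-\mathbf 1[j=0]\big|\le(2/q)\,\alpha^{j+m}.$$

Now set $\psi(t)=\sum_{i\le\min(D,t)}\binom tiq^{-i}\psi_0(t-i)$. Summing over $i$-element subsets of the $j$ trials gives
$$\mathbf E\,\psi(\mathrm{Bin}(j,q))=\sum_{i\le\min(D,j)}\binom ji\,\mathbf E\,\psi_0(\mathrm{Bin}(j-i,q)).$$
This differs from $\mathbf 1[j\le D]$ by at most $(2/q)(1+j)^D\alpha^{j+m-D}$. For any $a\ge1$ we have $\sup_j(1+j)^a\alpha^j\le\exp(\mathrm{poly}(a,1/q))$. So some $m=\mathrm{poly}(D,s,1/q,1/\delta)$ gives the first inequality.

The function $\psi$ vanishes above $m+D$ and is bounded by $\exp(\mathrm{poly}(m,D,1/q))$. The second inequality follows from $\Pr[\mathrm{Bin}(j,q)\le m+D]\le(1+j)^{m+D}(1-q)^{j-m-D}$. ∎

The next lemma defines $\textsf{Read}(a)$.

**Lemma 10.** *There is $\Lambda\le\operatorname{tow}_{O(1)}(\Delta/(\eta q))$ with the following property. Let $\theta_v:[0,1]\to[0,1]$ be known functions, and let $a_v=\theta_v(z(S)_v)$. From three independent rate-$q$ samples of $S$, one can compute $Y\in[-\Lambda,\Lambda]^V$ in time $\Lambda\cdot\mathrm{poly}(n)$ such that:*

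1. *$|\mathbf E[Y_v]-a_v|\le\eta$ for every $v$.*
2. *Adding or removing one constraint in one sample changes $Y$ by at most $\Lambda$ in $\ell_1$ norm.*

*Proof.* **Expansion.** For $T$ of maximum degree at most $D$, let
$$\hat g(v,T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\big(\theta_v(g(v,T'))-\theta_v(1)\big).$$
Call such a $T$ *relevant to $v$* if each of its edges lies on a walk in $T$ of length at most $r$ from $v$. The empty set is relevant. If an edge $e$ fails this condition, the terms for $T'$ and $T'\cup\{e\}$ cancel, so $\hat g(v,T)=0$.

Let $V(T)$ consist of $v$ and the endpoints of $T$, and put $s=(D+1)^r$. A relevant $T$ is connected, has fewer than $s$ edges, and has $|V(T)|\le s$ and $|\hat g(v,T)|\le2^s$. Inclusion–exclusion gives
$$a_v=\theta_v(1)+\sum_{T\subseteq S\text{ relevant}}\hat g(v,T)\prod_{u\in V(T)}\mathbf 1[\deg_S(u)\le D]. \tag{4}$$

**Counting.** For any multigraph $S'$ and any vertex $v$,
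$$\sum_T\ \prod_{u\in V(T)}(1+\deg_{S'}(u))^{-s}\le s^s, \tag{5}$$
where $T$ ranges over the connected subgraphs of $S'$ that contain $v$ and have fewer than $s$ edges.

This is clear if $v$ is isolated. Otherwise, start at $v$ and choose a number of steps uniformly from $\{0,\dots,s-1\}$. In each step, pick a uniformly random vertex reached so far and add a uniformly random edge at it. Each $T$ is produced with probability at least $s^{-s}$ times its summand, which proves (5).

**The estimator.** Let $S^0,S^1,S^2$ be the three samples. Take $\psi$ and $C$ from Lemma 9, with $\delta$ to be chosen. For $u\in V_i$, let $X_u=\psi(\deg_{S^i}(u))$. Since $S$ is bipartite, these variables are independent of one another and of $S^2$. For a cutoff $D'$ to be chosen, define
$$Y_v=\theta_v(1)+\sum_{T\subseteq S^2\text{ relevant}}\hat g(v,T)\,q^{-|T|}\prod_{u\in V(T)}X_u\,\mathbf 1[\deg_{S^2}(u)\le D'].$$

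**Bias.** First ignore the cutoff. Then $\mathbf E[Y_v]$ is the right side of (4) with each indicator replaced by $\mathbf E[X_u]$. Both the indicator and $\mathbf E[X_u]$ have magnitude at most $2(1+D)^s(1+\deg_Su)^{-s}$. They differ by at most $\delta(1+\deg_Su)^{-s}$. Replacing factors one at a time and applying (5) bounds the bias by
$$2^s\cdot s\delta\,\big(2(1+D)^s\big)^s\cdot s^s.$$
Choose $\delta$ to make this $\eta/2$.

The cutoff affects only sets $T$ containing a vertex with $\deg_S(u)>D'$. By (5) and the second inequality of Lemma 9, their terms have total expected magnitude at most $2^sC^ss^s/D'$. Choose $D'$ to make this $\eta/2$. This proves the first claim.

**Sensitivity.** Apply (5) to $S^2$. It shows that at most $s^s(1+D')^{s^2}$ sets $T$ through a given vertex survive the cutoff. Each occurs in at most $s$ coordinates, with a term of magnitude at most $(2C/q)^s$.

Changing one sampled constraint affects only terms for which $V(T)$ contains one of its two endpoints. Counting these terms before and after the change, both $\|Y\|_\infty$ and the $\ell_1$ change in $Y$ are at most
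$$1+4s^{s+1}(1+D')^{s^2}(2C/q)^s.$$
Computing $Y_v$ requires enumerating subgraphs with fewer than $s$ edges near $v$, in a graph of degree at most $D'$. All these quantities are bounded by a constant number of exponentials in $\Delta/(\eta q)$. ∎

**Lemma 11.** *Let $Y=\textsf{Read}(a)$. Fix $c\in[-1,1]^V$ and an integer $K\ge3\Delta\Lambda^2/\eta^2$. Fix a simple graph of maximum degree at most $K$, and let $M$ be its adjacency matrix divided by $K$. Each of the inequalities*
$$|c\cdot(Y-a)|\le2\eta n,\qquad\|M(Y-a)\|_1\le3\eta n$$
*fails with probability at most $2\exp(-2\eta^2n/(3\Delta\Lambda^2))$.*

*Proof.* The vector $Y$ is a function of at most $3\Delta n$ independent bits. The first claim follows from Lemma 10 and bounded differences.

For any vector $y$, we have $\|My\|_1\le\|y\|_1$ and $\|My\|_\infty\le\|y\|_1/K$. Hence $\|My\|_2^2\le\|y\|_1^2/K$. Applying Efron–Stein to each coordinate and summing gives
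$$\mathbf E\|M(Y-\mathbf EY)\|_2^2\le3\Delta n\Lambda^2/K\le\eta^2n.$$
By Cauchy–Schwarz and the bound on the bias, $\mathbf E\|M(Y-a)\|_1\le2\eta n$. One bit changes $\|M(Y-a)\|_1$ by at most $\Lambda$, so bounded differences finishes the proof. ∎

### A.3 Finding violated constraints

We now fix the remaining parameters. Let $\Delta_0=1$. Given $\Delta_t$, let $\Lambda_t$ be the constant of Lemma 10 for $\Delta=\Delta_t$, and set
$$K_t=\lceil3\Delta_t\Lambda_t^2/\eta^2\rceil,\qquad\Delta_{t+1}=\Delta_t+J^2\cdot\frac9\beta\cdot\frac{17K_t}q .$$
Let $z^t=z(S_t)$, defined with $\Delta=\Delta_t$. Each call to $\textsf{Read}$ in round $t$ obtains its samples of $S_t$ by intersecting fresh samples of $E$ with $P_t$.

Call an iteration of the inner loop *good* if both of the following hold:

- **(a)** Every $V'\subseteq V$ that spans at most $K_tn$ edges of $\Gamma$ spans at most $16K_tn/q$ edges of $G_j$.
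- **(b)** $\|M_Q(Y-\mathbf 1_{I_{ij}})\|_1\le\beta'n$.

By the Chernoff bound, a fixed set violates (a) with probability at most $e^{-2K_tn}$. So (a) fails with probability at most $2^ne^{-2n}\le e^{-n}$. The graph $Q$ is chosen before $Y$ is drawn, and $3\eta\le\beta'$. So Lemma 11 bounds the probability that (b) fails, provided $|S_t|\le\Delta_tn$.

By maximality, $Q$ contains every edge of $\Gamma[W\setminus Z]$. A good iteration therefore adds at most $K_tn+16K_tn/q\le17K_tn/q$ constraints to the window. Thus $|S_t|\le\Delta_tn$ as long as all earlier iterations are good.

**Lemma 12.** *Fix $t,i,j$, and write $I=I_{ij}$ and $G=G_j$. Suppose the corresponding $9/\beta$ iterations are good and $\nu(G[I])\ge\beta n$. Let $G^+$ consist of the edges of $G$ that these iterations place in the window. Then $\nu(G^+[I])\ge\beta'n$.*

*Proof.* Suppose instead that $\nu(G^+[I])<\beta'n$. Let $\kappa=\beta^3/576$. Consider one iteration, write $M=M_Q$, and let $W^-$ be the set that the iteration deletes.

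*Few vertices of $I$ are deleted.* By the symmetry of $M$, the definition of $Z'$, and (b),
$$\frac\beta8\,|W^-\cap I|\le\mathbf 1_I\cdot M\mathbf 1_{Z'}=\sum_{v\in Z'}(M\mathbf 1_I)_v\le\kappa n+\beta'n\le2\kappa n .$$
All the iterations together therefore delete at most $144\kappa n/\beta^2=\beta n/4$ vertices of $I$. So $\nu(G[I\cap W])\ge3\beta n/4$ at all times.

*The set $Z'$ is large.* The graph $G[I\cap(W\setminus Z)]$ is contained in $G^+[I]$, so its matching number is below $\beta n/4$. Hence $|I\cap Z|\ge\beta n/2$.

The graph $Q[I]$ is also contained in $G^+[I]$. It has a vertex cover of size below $\beta'n$, and thus fewer than $K_t\beta'n$ edges. It follows that $\sum_{v\in I}(M\mathbf 1_I)_v\le2\beta'n$. By (b), $\sum_{v\in I}|(MY)_v|\le3\beta'n$. At most $3\beta'n/\kappa\le\beta n/4$ vertices of $I$ can therefore have $(MY)_v>\kappa$. We conclude that $|Z'|\ge\beta n/4$.

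*Many vertices are deleted.* The vector $M\mathbf 1_{Z'}$ is supported on $W$. Its entries lie in $[0,1]$ and sum to $|Z'|$. The entries below $\beta/8$ contribute at most $\beta n/8$, so $|W^-|\ge\beta n/8$.

The $9/\beta$ iterations thus delete more than $n$ distinct vertices, a contradiction. ∎

### A.4 Proof of Theorem 3

Assume that all iterations are good. Call round $t$ *settled* if $\nu(G_j[I_{ij}])<\beta n$ for all $i,j$.

**Some round is settled.** Suppose round $t$ is not settled. Every constraint $(u,v,j)$ with $u,v\in I_{ij}$ is violated by $z^t$ by at least $1/J$. By Lemma 12, $S_{t+1}$ contains at least $\beta'n$ vertex-disjoint constraints of this kind. The minimizer $z'$ for $S_{t+1}$ therefore satisfies $\|z^t-z'\|_2^2\ge\beta'n/(2J^2)$.

Both vectors satisfy $S_t$. By (3) and Lemma 8,
$$\Phi(S_{t+1})-\Phi(S_t)\ge\frac{\varepsilon\beta'n}{4J^2}-\eta n=\eta n.$$
Since $R>1/\eta$, this cannot happen in every round.

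**A settled round has nearly the right value.** Let round $t$ be settled. Suppose $z^t_u+z^t_v\le w(u,v)-3/J$, and put $j=\lfloor Jw(u,v)\rfloor$ and $i=\lceil Jz^t_u\rceil$. Then $J(z^t_u+z^t_v)<j-2$. This gives $i<j$ and $Jz^t_v<j-1-i$, so $uv$ is an edge of $G_j[I_{ij}]$.

The union of minimum vertex covers of the graphs $G_j[I_{ij}]$ thus meets every such pair. It has at most $J^2\beta n=n/J$ vertices. Set these coordinates of $z^t$ to $1$, and raise all the others by $3/J$, capping at $1$. The result is feasible for (2). Therefore
$$F(z^*)\le F(z^t)+4n/J\le\Phi(S_t)+5n/J\le\Phi(S_R)+5n/J .$$

**The final solution is close to $z^*$.** Both $z^R$ and $z^*$ satisfy $S_R$. By (3) and Lemma 8, $\frac\varepsilon2\|z^R-z^*\|_2^2\le6n/J$. Hence
$$\|z^R-z^*\|_1\le n\sqrt{12/(\varepsilon J)}\le\varepsilon n/2.$$
Outside the failure event of Lemma 11, the output satisfies $|c\cdot(Y-z^R)|\le2\eta n\le\varepsilon n/2$. This gives the required accuracy.

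**Probability and time.** There are $\mathrm{poly}(1/\varepsilon)$ failure events. Given that no earlier one has occurred, each has probability at most $e^{-n}$ or $2\exp(-2\eta^2n/(3\Delta_t\Lambda_t^2))$ for some $t\le R$.

Passing from $\Delta_t$ to $\Delta_{t+1}$ costs a constant number of exponentials, and $R=\mathrm{poly}(1/\varepsilon)$. So the failure probability, the range of $Y$ and the running time all satisfy the stated bounds with $B=\operatorname{tow}_k(1/p)$ for some $k=\mathrm{poly}(1/\varepsilon)$. ∎

## B Hardness for pseudofair predictions

In both constructions, $\mathcal X$ has a left side and a right side of equal size. Let $\sigma$ be $+1$ on the left and $-1$ on the right, and let $L(f)=-\langle\sigma,f\rangle$.

We first record a standard consequence of polynomial duality; compare [4].

**Lemma 13.** *Let $k\ge1$ and $m=202k^2$. There are permutation-invariant distributions $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^m$ that have the same marginal on every set of $k$ coordinates, with $\mathcal D_0(0^m)\ge0.99$ and $\mathcal D_1(0^m)=0$.*

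*Proof.* We use the following inequality [23, 7]. Suppose the values of a real polynomial $P$ on $\{0,\dots,m\}$ lie in an interval of length $a$, and $|P'|\ge\lambda$ somewhere in $[0,m]$. Then $(\deg P)^2\ge\lambda m/(\lambda+a)$.

A polynomial within $0.495$ of $\mathbf 1[j=0]$ on $\{0,\dots,m\}$ meets these conditions with $a=2$ and $\lambda=0.01$. Its degree therefore exceeds $k$. By linear programming duality, there is $\omega\in\mathbb R^{\{0,\dots,m\}}$ that is orthogonal to all polynomials of degree at most $k$, with $\|\omega\|_1=1$ and $\omega(0)\ge0.495$.

Then $2\omega_+$ and $2\omega_-$ are probability distributions with the same first $k$ moments. Let $\mathcal D_0$ and $\mathcal D_1$ draw a Hamming weight from $2\omega_+$ and $2\omega_-$, respectively, and then a uniform string of that weight. Given the weight, the expectation of a product of at most $k$ coordinates is a polynomial of degree at most $k$ in the weight. So the marginals agree. ∎

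**Proof of Theorem 6.** Split $\mathcal X$ into $N/b$ blocks, each with $s=b/2$ individuals on either side. Let $\mathcal C$ consist of $\sigma$ times the indicator of a union of blocks.

Take a bipartite graph whose edges lie within blocks. Give distinct individuals on the same side distance $2/3$. Give individuals on opposite sides distance $1/3$ if they are adjacent, and $1$ otherwise. This is a metric.

*A successful algorithm estimates matchings.* Let $\nu_i$ be the matching number of block $i$, and let $v_i(f)$ be the sum of $\sigma(x)f(x)$ over that block. Extend a maximum matching to a pairing of the two sides of the block. This shows that $v_i(f)\le s-\frac23\nu_i$ for every $d$-fair $f$.

One $d$-fair hypothesis attains all these bounds. Take a minimum vertex cover. On the left, predict $1/3$ inside the cover and $1$ outside it. On the right, predict $2/3$ inside the cover and $0$ outside it.

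Let $f$ be a successful output, and put $e_i=v_i(f)-(s-\frac23\nu_i)$. The test for the blocks with $e_i>0$ gives $\sum_i(e_i)_+\le\tau_0N$. Near-optimality gives $\sum_ie_i\ge-\tau_0N$. Hence $\sum_i|e_i|\le3\tau_0N$. The estimates $\hat\nu_i=\frac32(s-v_i(f))$ therefore have average error at most $9\tau_0s=0.018s$.

*The hard distribution.* Let $k=\lceil\log_2(100s)\rceil$ and $m=202k^2$, which is at most $s$ for large $s$. Give each block an independent uniform type $t\in\{0,1\}$, and index its two sides by $\mathbb Z_s$. For each left vertex $u$, independently draw its adjacencies to $u+1,\dots,u+m$ from $\mathcal D_t$.

In type $0$, we have $\mathbf E[\nu_i]\le0.01s$. In type $1$, let each left vertex pick a uniformly random neighbor. Each right vertex is picked with probability $1-(1-1/m)^m\ge0.63$, so $\mathbf E[\nu_i]\ge0.63s$.

Changing the neighbors of one left vertex changes $\nu_i$ by at most $1$. So for large $s$, with probability at least $0.99$, we have $\nu_i\le0.1s$ in type $0$ and $\nu_i\ge0.5s$ in type $1$.

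*The types are hidden.* Suppose $p\le k/(6m)=1/(1212k)$. For a given left vertex, the probability that at least $k$ of its $m$ potential edges are revealed is at most $(emp/k)^k\le2^{-k}\le1/(100s)$. By Lemma 13, the observations of a block under the two types are within $0.01$ in total variation. All other observations are independent of the block.

Guessing the type by comparing $\hat\nu_i$ with $0.3s$ is therefore wrong with probability at least $0.495$. Thus $|\hat\nu_i-\nu_i|\ge0.2s$ with probability at least $0.485$ for each block.

On a successful run, fewer than a tenth of the blocks have so large an error. If the algorithm succeeds with probability $2/3$, the expected fraction of such blocks is at most $0.1+1/3<0.485$. This is a contradiction, so $p>1/(1212k)=\Omega(1/\log b)$. ∎

**Proof of Proposition 7.** Let $\mathcal C=\{\sigma\}$. Give distinct individuals on the same side distance $1/2$. Give individuals on opposite sides distance $1/4$ if they are adjacent, and $3/4$ otherwise. This is a metric. The graph is either empty or a uniformly random perfect matching.

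The maximum of $\langle\sigma,f\rangle$ over $d$-fair hypotheses is $3/8$ in the first case and $1/8$ in the second. A successful output has $\langle\sigma,f\rangle$ within $\tau_0$ of this maximum, so it distinguishes the two cases.

Under the empty graph, the likelihood ratio for the observation of one matched pair has mean $1$ and second moment $1+4p/3$. Let $X$ be the number of edges shared by two independent random perfect matchings. Then $\mathbf E\binom Xi\le1/i!$ for all $i$. The likelihood ratio of the whole sample therefore has second moment
$$\mathbf E\big[(1+4p/3)^X\big]\le e^{4p/3}.$$
The total variation distance between the two cases is at most $\frac12\sqrt{e^{4p/3}-1}$. For $p\le1/4$ this is less than $1/3$, so no algorithm succeeds in both cases with probability $2/3$. ∎
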